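# How Many Images Preserve Entropy? Sharp Bounds for the Cascade Path of an Arbitrary Generative Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

COEP solves an inverse problem by following the MAP estimate as the prior weight $\lambda$ grows, until the residual has the entropy of the noise. Its analysis assumes that this path is Lipschitz in $\lambda$. We determine how much the path can move when the prior is only assumed continuous, positive and bounded.

Suppose there are $m$ measurements with noise level $\sigma$, the entropy is matched within $h$, and $\log\lambda$ ranges over an interval of length $L$. The expected number of moves of size $\varepsilon$ is then $O(K\min\{K,\sqrt L\})$, where $K=\sigma m\sqrt h/\varepsilon$. This holds in measurement space for every continuous forward operator, and in image space for Gaussian compressed sensing. Gaussian mixture priors attain the bound in denoising.

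In particular, $\Theta(m^{1/4})$ visibly different reconstructions can match the entropy to its statistical accuracy on a fixed search interval, and $\Theta(m^{1/2})$ on an unrestricted one. A log-concave prior allows only one.

## 1 Introduction

An image $x\in\mathbb R^n$ is observed through $y=f(x)+e\in\mathbb R^m$. Given a noise density $p_e$ and a generative prior $p_G$, a tempered MAP estimate $\hat x(\lambda)$ minimizes

$$\mathcal L_{\rm MAP}(u;\lambda)=-\log p_e(y-f(u))-\lambda\log p_G(u).\tag{1}$$

The COEP method of Liu et al. (2022) raises $\lambda$ in small steps, with warm starts. It stops when the empirical entropy of the residual reaches the entropy of the noise.

Both components depend on the shape of the path $\hat x(\lambda)$. The guarantee for the cascade assumes a Lipschitz path, but for a non-convex prior the global minimizer can jump. The stopping rule aims at one entropy value, but the empirical entropy of the true noise itself fluctuates by order $m^{-1/2}$. This leads to two questions.

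**Question 1.** How far, and how often, can the path move when the prior is arbitrary?

**Question 2.** How many visibly different images on the path preserve entropy?

For a fixed observation, the number of large moves is unbounded. We show that the noise already present in $y$ limits it, whatever the prior. Our contributions are as follows.

- We prove that the expected length of the path is $O(\sigma m\sqrt{hL})$. No Lipschitz constant appears.
- We prove that the expected number of $\varepsilon$-moves is $O(\sigma^2m^2h/\varepsilon^2)$, even over all $\lambda>0$.
- We obtain both bounds in image space for compressed sensing, with no dependence on $n$.
- We construct priors that attain the bounds jointly in $m,h,\varepsilon$ and $L$. This answers Question 2 up to constants.

Section 2 reviews earlier work and Section 3 sets up the method. Section 4 gives the upper bounds, Section 5 the lower bound, and Section 6 concludes. Proofs are in the appendix.

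## 2 Related Works

### 2.1 Regularization Paths and Their Tuning

For Gaussian noise, entropy preservation is the discrepancy principle of Morozov (1966). Quantitative results on regularization paths mostly concern convex penalties. The Lasso path can have exponentially many pieces (Mairal and Yu, 2012), and has polynomially many after the design is perturbed (Li and Singer, 2018). A smooth convex problem can have a Tikhonov path of infinite length (Bolte and Pauwels, 2022). Without convexity, Cox (2020) gives conditions for almost sure uniqueness of the minimizer of a single objective.

### 2.2 Randomly Perturbed Optimization

The closest results that we know come from two other areas.

Beier and Vöcking (2004) and Beier et al. (2023) count Pareto optima when one criterion is arbitrary and the other is a random linear function. For $n$ binary variables and coefficient densities bounded by $\phi$, the expected count is $O(n^2\phi)$. This is the discrete ancestor of our second bound. Their argument uses integrality, whereas our minimizers can drift continuously.

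Suggala and Netrapalli (2020) bound the expected displacement of a perturbed non-convex minimizer when a Lipschitz function is added to the objective. Summing their bound along a path gives a length proportional to the Lipschitz constant of the penalty and to the range of $\lambda$. In our bound the first factor is absent, and the second becomes the square root of a logarithm.

Ota (2026) gives sharp bounds for near-maximizers of a Gaussian process with a fixed drift. We need to control all $\lambda$ at once, including values chosen after seeing the noise.

We borrow several ideas. Moving Gaussian noise along a rotation is due to Maurey and Pisier (Pisier, 1986), and Chatterjee et al. (2013) use it for level sets. Counting moves by band crossings follows Doob's argument for martingales. The function $z$ in Lemma 3 is a one-dimensional relative of the Steiner point used by Bubeck et al. (2020).

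## 3 Methodology

### 3.1 Preliminaries

Fix a search interval $I=[\lambda_{\rm low},\lambda_{\rm high}]\subset(0,\infty)$ and put $L=\log(\lambda_{\rm high}/\lambda_{\rm low})$. A *reconstruction at $\lambda$* is any global minimizer of (1). We assume neither existence nor uniqueness. Write

$$\xi(u)=\tfrac1m\log p_e(y-f(u)),\qquad \xi^*=\mathbb E\log p_e(e_1).$$

We call $u$ *$h$-preserving* if $|\xi(u)-\xi^*|\le h$.

A *system of moves* consists of parameters

$$\lambda_1<\mu_1<\lambda_2<\mu_2<\dots<\lambda_k<\mu_k\quad\text{in }I,$$

together with admissible minimizers $u_i$ at $\lambda_i$ and $v_i$ at $\mu_i$. Unless stated otherwise, admissible means $h$-preserving, and the *size* of move $i$ is $\|f(u_i)-f(v_i)\|$. We study three quantities.

- The *length* $\ell$ is the supremum of the total size of a system.
- The *move count* $N_\varepsilon$ is the supremum of $k$ over systems whose moves all have size at least $\varepsilon$.
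- The *image count* $P_\varepsilon$ is the largest number of admissible reconstructions, at distinct values of $\lambda$, whose measurements $f(u)$ are pairwise at least $\varepsilon$ apart.

Clearly $N_\varepsilon\le\ell/\varepsilon$ and $P_\varepsilon\le2N_\varepsilon+1$.

The odd and the even steps of an increasing schedule form two systems. So along any schedule, even one chosen from the data, the admissible reconstructions travel at most $2\ell$ and make at most $2N_\varepsilon$ steps of size $\varepsilon$ or more.

### 3.2 One Noise Direction

We first let the noise be a single number $s\in[0,1]$.

**Lemma 1.** *Let $(G_u)_{u\in\mathcal U}$ be $C^2$ functions on $[0,1]$ with values in a common interval of length $H$ and with $|G_u'|,|G_u''|\le R$. Let $V:\mathcal U\to\mathbb R$ be bounded below. Define $\ell(s)$ and $N_a(s)$ for the objective $G_u(s)+\lambda V(u)$, with every minimizer admissible and with size $|G_u'(s)-G_v'(s)|$. Then, as upper integrals,*

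$$\int_0^1\ell(s)\,ds\le\sqrt{3RHL},\qquad\int_0^1N_a(s)\,ds\le\frac{24RH}{a^2}.$$

Neither bound depends on $V$.

### 3.3 Reduction to One Direction

Let $g\in\mathbb R^D$ have density proportional to $e^{-\Phi}$, where $\Phi\in C^2$ has bounded Hessian. Let $W\sim\mathcal N(0,I_D)$ be independent of $g$. For $\omega>0$, run the Hamiltonian flow

$$\dot g_s=\omega W_s,\qquad\dot W_s=-\omega\nabla\Phi(g_s),\qquad(g_0,W_0)=(g,W).$$

It preserves volume and the energy $\Phi(g)+\|W\|^2/2$. Hence it preserves the law of $(g,W)$.

Consider an objective $F_u(g)+\lambda V(u)$ with $u\in\mathbb R^n$. We assume that $V$ is continuous and bounded below, and that $F$ and its first two $g$-derivatives are jointly continuous.

Fix a closed interval $\mathcal J$ of length $H$, and let $R>0$ be a continuous function of the energy. Call $u$ *tame at $(g,W)$* if $F_u(g)\in\mathcal J$ and

$$|\partial_sF_u(g_s)|\le R,\qquad|\partial_s^2F_u(g_s)|\le R\qquad\text{for all }|s|\le1.$$

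**Lemma 2.** *Suppose that, for every $g$, each admissible $u$ is tame with probability at least $0.9$ over $W$. Measure moves by $\|\nabla F_u(g)-\nabla F_v(g)\|$, and put $Q=\mathbb E[R(H+2R)]/\omega^2$. Then*

$$\mathbb E\,\ell\le9\sqrt{QL},\qquad\mathbb EN_a\le240\,Q/a^2.$$

Tameness is required of one point at a time, not uniformly in $u$. This keeps the image dimension $n$ out of our bounds.

## 4 Theoretical Analysis

**Assumption 1** (prior and operator). The density $p_G$ is continuous, positive and bounded, and $f$ is continuous.

**Assumption 2** (noise). The entries of $e$ are i.i.d. with a positive $C^2$ density satisfying $\sigma^{-2}\le(-\log p_e)''\le\kappa\sigma^{-2}$.

**Remark 1.** (i) Gaussian noise satisfies Assumption 2 with $\kappa=1$. (ii) The image $x$ is arbitrary, so it may be out of distribution. (iii) Every $u$ with $\xi(u)\ge\xi^*$ is $1$-preserving (see Appendix A.3), and is $\frac12$-preserving for Gaussian noise. These values of $h$ cover the whole cascade up to its stopping point.

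**Theorem 1.** *Under Assumptions 1 and 2, for all $x$, all $\varepsilon>0$ and $1/m\le h\le1$,*

$$\mathbb E\,\ell\le C_\kappa\,\sigma m\sqrt{hL},\qquad\mathbb EN_\varepsilon\le C_\kappa\,\frac{\sigma^2m^2h}{\varepsilon^2},$$

*where $C_\kappa$ depends only on $\kappa$. The second bound also holds for $I=(0,\infty)$. In particular,*

$$\mathbb EN_\varepsilon\le C_\kappa K\min\{K,\sqrt L\},\qquad K=\sigma m\sqrt h/\varepsilon.$$

We outline the argument. Along the flow of Section 3.3, the negative optimal value plus a quadratic is convex in $s$. A move of the reconstruction changes the slope of this function.

Each band of slopes sits at a location $z(\lambda)\in[0,1]$. The slope at $s$ can cross the band only if $z(\lambda)$ passes through $s$. Averaging over $s$ therefore bounds the number of crossings by the total variation of $z$. Monotonicity of the optimal value in $\lambda$ then gives the move count, and joint convexity in $(s,\lambda)$ gives the length.

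In compressed sensing, $f$ has a kernel, so distances between measurements do not control distances between images. The randomness of the sensing matrix restores this control.

**Theorem 2.** *Let $f(u)=Au$, where $A$ has i.i.d. $\mathcal N(0,1/m)$ entries and is independent of $e\sim\mathcal N(0,\sigma^2I_m)$. Let $p_G$ satisfy Assumption 1, and let $1/m\le h\le1/4$. Call $u$ admissible if it is $h$-preserving and $\|u-x\|\le B\sigma\sqrt m$, and measure moves by $\|u-v\|$. Then the bounds of Theorem 1 hold in expectation over $(A,e)$, for every $n$, with a constant depending only on $B$.*

Theorem 1 also shows how accurately the entropy should be matched. Fix $0<\zeta\le1/2$. Call a target $t\in[\xi^*-\frac12,\xi^*+\frac12]$ *ambiguous* if there are reconstructions $u,v$ at different values of $\lambda\in I$ with

$$|\xi(u)-t|\le\zeta,\qquad|\xi(v)-t|\le\zeta,\qquad\|f(u)-f(v)\|\ge\varepsilon.$$

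**Corollary 1.** *Under Assumptions 1 and 2, the set of ambiguous targets has expected Lebesgue measure at most $8C_\kappa\zeta\sigma m\sqrt L/\varepsilon$.*

Thus, for fixed $L$ and $\varepsilon$ of order $\sigma\sqrt m$, matching the entropy to accuracy $o(m^{-1/2})$ determines $f(\hat x)$ within $\varepsilon$ for most targets, under every prior.

## 5 Extremal Priors

**Theorem 3.** *Consider denoising, $f(u)=u$, with $e\sim\mathcal N(0,\sigma^2I_m)$. Let*

$$m\ge64,\qquad m^{-1/2}\le h\le\tfrac12,\qquad0<\varepsilon\le\tfrac12\sigma\sqrt m,\qquad L\ge1.$$

*There is a finite Gaussian mixture $p_G$ such that, for $x\sim p_G$,*

$$\mathbb EN_\varepsilon\ge cK\min\{K,\sqrt L\}-1.$$

*If also $\varepsilon\ge\sigma$ and $m\ge m_0$, the same statement holds for $P_\varepsilon$. Here $c>0$ and $m_0$ are absolute constants.*

A Gaussian mixture is the density of an invertible generative model, through the Knothe–Rosenblatt map. The moves in our construction are true jumps, so refining the schedule does not remove them.

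Call two images *visibly different* if their root-mean-square pixel difference is at least $\sigma/2$, that is, $\varepsilon=\sigma\sqrt m/2$. Theorems 1 and 3, with Remark 2 below, give Table 1.

| Entropy tolerance | Log-concave prior | Any prior, fixed $L\ge1$ | Any prior, all $\lambda>0$ |
|---|---|---|---|
| $h=m^{-1/2}$ (statistical accuracy) | at most $1$ | $\Theta(m^{1/4})$ | $\Theta(m^{1/2})$ |
| $h=1/2$ (whole cascade) | $O(1)$ | $\Theta(m^{1/2})$ | $\Theta(m)$ |

Table 1: The largest expected number of visibly different $h$-preserving reconstructions in Gaussian denoising, as $m\to\infty$.

**Remark 2.** Two comparisons in Gaussian denoising put these rates in context.

(i) If $p_G$ is log-concave, then $\ell\le\sigma\sqrt{2mhL}$ and $N_\varepsilon\le4\sigma^2mh/\varepsilon^2$ for every $y$. These are the bounds of Theorem 1 with $m^2$ replaced by $m$.

(ii) For a fixed $y$ and $\varepsilon\le\sigma\sqrt m$, the count $N_\varepsilon$ is unbounded over Gaussian mixture priors. The randomness of the noise is therefore essential.

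## 6 Conclusion

Measurement noise alone limits how much the MAP path of a generative prior can move. We found the sharp order of this limit, and with it the number of visibly different images that entropy preservation can leave undecided.

Our results concern global minimizers. They bound how often a warm start can be far from the next solution, but they do not locate that solution after a jump. The lower bound covers Gaussian denoising with $h\ge m^{-1/2}$ and uses mixtures with very narrow components. We have not proved that Theorem 2 is sharp, and we have not optimized the constants.

## A Omitted Proofs

### A.1 Proof of Lemma 1

We use the indicatrix theorem of Banach (1925): if $z$ is continuous on a compact interval, then $\int_{\mathbb R}\#z^{-1}(s)\,ds=\mathrm{TV}(z)$, the total variation of $z$. We also need a crossing lemma.

**Lemma 3.** *Let $\varphi$ be continuous on $[0,1]\times I$, and convex and Lipschitz in its first argument. For $\alpha<\beta$, put*

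$$b_\alpha(\lambda)=\min_{t\in[0,1]}\{\varphi(t,\lambda)-\alpha t\},\qquad z=\frac{b_\alpha-b_\beta}{\beta-\alpha}.$$

*Let $s\in(0,1)$. Suppose $\varphi(\cdot,\lambda)$ has a subgradient at most $\alpha$ at $s$, and $\varphi(\cdot,\mu)$ has a subgradient at least $\beta$ at $s$. Then $z$ takes the value $s$ on the closed interval between $\lambda$ and $\mu$.*

*Proof of Lemma 3.* By convexity, $b_\alpha(\lambda)=\varphi(0,\lambda)-\int_0^1(\alpha-\partial_t\varphi(t,\lambda))_+\,dt$. Hence

$$z(\lambda)=\int_0^1\chi(\partial_t\varphi(t,\lambda))\,dt,\tag{2}$$

where $\chi$ equals $1$ on $(-\infty,\alpha]$, equals $0$ on $[\beta,\infty)$, and is linear in between.

At $\lambda$, the integrand is $1$ on $(0,s)$, so $z(\lambda)\ge s$. At $\mu$, it is $0$ on $(s,1)$, so $z(\mu)\le s$. The claim follows because $z$ is continuous. ∎

*Proof of Lemma 1.* After adding constants, we may assume $0\le G_u\le H$ and $\inf V=0$. Define

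$$\varphi(s,\lambda)=\sup_{u\in\mathcal U}\{Rs^2/2-G_u(s)-\lambda V(u)\}.$$

This function is jointly convex and nonincreasing in $\lambda$. It lies between $Rs^2/2-H$ and $Rs^2/2$, and its slopes in $s$ lie in $[-R,2R]$. In particular it is continuous on $[0,1]\times I$. If $u$ is a minimizer at $(s,\lambda)$, then $Rs-G_u'(s)$ is a subgradient of $\varphi(\cdot,\lambda)$ at $s$.

For $w>0$, consider the bands $[jw,(j+1)w]\subset[-R,2R]$ with $j\in\mathbb Z$. There are at most $3R/w$ of them. Let $z_j$ be the function of Lemma 3 for band $j$, and put $n_w(s)=\sum_j\#z_j^{-1}(s)$. Then

$$\int_0^1n_w(s)\,ds\le\sum_j\mathrm{TV}(z_j).$$

The moves of a system occupy disjoint closed intervals of $\lambda$. By Lemma 3, $n_w(s)$ is therefore at least the number of pairs (move, band) for which the band lies between the two subgradients of the move.

**Move count.** Take $w=a/2$. Every move of size at least $a$ spans a band, so $N_a(s)\le n_w(s)$. Each $b_\alpha$ is monotone and varies by at most $H$, so $\mathrm{TV}(z_j)\le2H/w$. Hence $\int N_a\le6RH/w^2=24RH/a^2$.

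**Length.** A move of size $a$ spans at least $a/w-2$ bands. Thus $\ell(s)\le\liminf w\,n_w(s)$ as $w\to0$ along any sequence.

The functions $\chi_j$ of the bands satisfy $w\sum_j|\chi_j(p)-\chi_j(q)|\le|p-q|$. By (2) and Fatou's lemma, it suffices to prove

$$\sum_{i=1}^k\int_0^1|\partial_s\varphi(s,\lambda_i)-\partial_s\varphi(s,\lambda_{i-1})|\,ds\le\sqrt{3RHL}\tag{3}$$

for every fixed partition $\lambda_0<\dots<\lambda_k$ of $I$.

For a finite $\mathcal U'\subset\mathcal U$ and $\theta>0$, let

$$\Psi(s,\lambda)=\frac1\theta\log\sum_{u\in\mathcal U'}\exp\big(\theta[Rs^2/2-G_u(s)-\lambda V(u)]\big).$$

This function is $C^2$ and jointly convex, so $\Psi_{s\lambda}^2\le\Psi_{ss}\Psi_{\lambda\lambda}$. Since $\Psi_s\in[-R,2R]$, we have $\int_0^1\Psi_{ss}\,ds\le3R$.

Let $\pi_u$ be the normalized terms of the sum. Direct calculation gives

$$\lambda\Psi_\lambda-\Psi=-\frac{Rs^2}2+\sum_u\pi_uG_u(s)+\frac1\theta\sum_u\pi_u\log\pi_u.$$

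The $\lambda$-derivative of the left side is $\lambda\Psi_{\lambda\lambda}$. Hence $\int_I\lambda\Psi_{\lambda\lambda}\,d\lambda\le H+\theta^{-1}\log|\mathcal U'|$. By Cauchy–Schwarz,

$$\iint|\Psi_{s\lambda}|\le\Big(\iint\frac{\Psi_{ss}}\lambda\Big)^{1/2}\Big(\iint\lambda\Psi_{\lambda\lambda}\Big)^{1/2}\le\sqrt{3RL\,(H+\theta^{-1}\log|\mathcal U'|)}.$$

This bounds the left side of (3) with $\Psi$ in place of $\varphi$.

The functions $G_u$ are uniformly Lipschitz. We can therefore choose a sequence of pairs $(\mathcal U',\theta)$ with $\theta^{-1}\log|\mathcal U'|\to0$ and $\Psi(\cdot,\lambda_i)\to\varphi(\cdot,\lambda_i)$ uniformly for each $i$. The derivatives of these convex functions converge almost everywhere, and Fatou's lemma gives (3). ∎

### A.2 Proof of Lemma 2

Define $\tilde\ell(g,W)$ and $\tilde N_a(g,W)$ by declaring the tame minimizers admissible and using the size

$$\big|\partial_s(F_u-F_v)(g_s)\big|_{s=0}=\omega\,|\langle W,\nabla F_u(g)-\nabla F_v(g)\rangle|.$$

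These functions are Borel, because their strict superlevel sets are projections of $\sigma$-compact sets. The same applies to the quantities in Theorems 1–3.

Fix $g$ and a system of moves for $g$. A standard normal variable exceeds $1/2$ in absolute value with probability greater than $0.6$. So, with probability at least $0.4$ over $W$, a given move has two tame endpoints and a new size at least $\omega/2$ times its original size. The moves with this property form a system. Taking the supremum over the original systems gives

$$\mathbb E_W\tilde\ell\ge0.2\,\omega\,\ell(g),\qquad\mathbb E_W\tilde N_{\omega a/2}\ge0.4\,N_a(g).\tag{4}$$

Now fix $(g,W)$ and put $G_u(s)=F_u(g_s)$. Let $\mathcal U$ be the set of points that are tame at $(g_s,W_s)$ for some $s\in[0,1]$. If $\mathcal U$ is empty, the integrals below vanish.

Since $R$ is constant along the flow, each $u\in\mathcal U$ has $|G_u'|,|G_u''|\le R$ on $[0,1]$, and $G_u$ stays within $R$ of $\mathcal J$. A global minimizer that belongs to $\mathcal U$ is also a minimizer over $\mathcal U$. Lemma 1 therefore gives

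$$\int_0^1\tilde\ell(g_s,W_s)\,ds\le\sqrt{3R(H+2R)L},\qquad\int_0^1\tilde N_{\omega a/2}(g_s,W_s)\,ds\le\frac{96R(H+2R)}{\omega^2a^2}.$$

Take expectations. Invariance of the law, Jensen's inequality and (4) yield $\mathbb E\ell\le5\sqrt{3QL}\le9\sqrt{QL}$ and $\mathbb EN_a\le240Q/a^2$. ∎

### A.3 Proof of Theorem 1

Rescale so that $\sigma=1$. Let $t_0$ be the mode of $p_e$, and put

$$\psi(t)=\log p_e(t_0)-\log p_e(t_0+t),\qquad g_i=e_i-t_0.$$

Then $\psi(0)=\psi'(0)=0$ and $1\le\psi''\le\kappa$. It follows that $\psi'^2\le2\kappa\psi$ and $\psi(t)\le t\psi'(t)$. Integration by parts gives

$$\mathbb E\psi(g_1)\le\mathbb E[g_1\psi'(g_1)]=1,$$

$$\mathbb E\psi(g_1)^2\le\mathbb E[g_1\psi(g_1)\psi'(g_1)]=\mathbb E[\psi(g_1)+g_1\psi'(g_1)]\le2.$$

Let $\Phi(g)=\sum_i\psi(g_i)$, $F_u(g)=\Phi(f(x)-f(u)+g)$ and $V=-\log p_G$. Up to a constant, (1) equals $F_u(g)+\lambda V(u)$. Moreover,

$$\xi^*-\xi(u)=F_u(g)/m-\mathbb E\psi(g_1).$$

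Since $F_u\ge0$, this proves Remark 1(iii). It also shows that $u$ is $h$-preserving exactly when $F_u(g)$ lies in a fixed interval of length $H=2mh$. In that case $F_u(g)\le2m$.

Take $\omega=m^{-1/2}$, and let $T=(\Phi(g)+\|W\|^2/2)/m$. This quantity is constant along the flow, and Jensen's inequality gives $\mathbb ET^2\le6$.

Fix an $h$-preserving $u$ and write $r_s=f(x)-f(u)+g_s$. For $|s|\le1$,

$$\|W_s\|^2\le2mT,\qquad\|\nabla\Phi(g_s)\|^2\le2\kappa mT,\qquad\|r_s-r_0\|\le\sqrt{2T}.$$

Also $\|\nabla\Phi(r_0)\|\le2\sqrt{\kappa m}$, so $\|\nabla\Phi(r_s)\|\le2\sqrt{\kappa m}+\kappa\sqrt{2T}$. Therefore

$$|\partial_s^2F_u(g_s)|=\frac1m\Big|\sum_i\psi''(r_{s,i})W_{s,i}^2-\langle\nabla\Phi(r_s),\nabla\Phi(g_s)\rangle\Big|\le6\kappa^{3/2}(1+T).$$

Given $g$, the first derivative at $s=0$ is $\omega\langle\nabla\Phi(r_0),W\rangle$. This is centered normal with variance at most $4\kappa$, so its absolute value is at most $4\sqrt\kappa$ with probability at least $0.95$. On that event $u$ is tame with $R=10\kappa^{3/2}(1+T)$.

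Since $mh\ge1$, we obtain $Q\le C\kappa^3m^2h$ for an absolute constant $C$. Since $\psi''\ge1$,

$$\|\nabla F_u(g)-\nabla F_v(g)\|\ge\|f(u)-f(v)\|.$$

Lemma 2 now gives both bounds. Monotone convergence extends the second to $I=(0,\infty)$. ∎

### A.4 Proof of Theorem 2

Rescale so that $\sigma=1$, and put $b=1+B^2$. The matrix $Z=[\sqrt mA,\ e]$ is standard Gaussian. Define

$$w_u=(x-u)/\sqrt m,\qquad\theta_u=(w_u,1),\qquad r_u=y-Au=Z\theta_u.$$

We apply Lemma 2 with $F_u(Z)=\|Z\theta_u\|^2$, $V=-2\log p_G$ and $\omega=m^{-1/2}$. An admissible $u$ has $\|\theta_u\|^2\le b$ and

$$F_u(Z)\in[m(1-2h),m(1+2h)]\subset[m/2,3m/2].$$

The flow is the rotation $Z_s=Z\cos\omega s+W\sin\omega s$. It preserves $\|Z_s\theta_u\|^2+\|W_s\theta_u\|^2$. Given $Z$, Markov's inequality bounds this sum by $22bm$ with probability at least $0.95$. On that event,

$$|\partial_s^2F_u(Z_s)|=\frac2m\big|\|W_s\theta_u\|^2-\|Z_s\theta_u\|^2\big|\le44b.$$

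The first derivative at $0$ is $2\omega\langle r_u,W\theta_u\rangle$, which is centered normal with variance at most $6b$. Its absolute value is at most $6b$ with probability greater than $0.95$. Hence $u$ is tame with probability at least $0.9$ for $R=50b$, and $Q\le Cb^2m^2h$.

It remains to compare sizes. We have $\nabla F_u=2[r_uw_u^\top,\ r_u]$ and

$$r_u(w_u-w_v)^\top=(r_uw_u^\top-r_vw_v^\top)-(r_u-r_v)w_v^\top.$$

Since $\|w_v\|\le B$, Cauchy–Schwarz gives

$$\frac{\|u-v\|}{\sqrt2}\le\|r_u\|\,\|w_u-w_v\|\le\frac{\sqrt b}2\,\|\nabla F_u-\nabla F_v\|_{\rm F}.$$

Lemma 2 completes the proof. ∎

### A.5 Proof of Corollary 1

Take ambiguous targets $t_1>\dots>t_k$ with gaps greater than $2\zeta$, witnessed at parameters $\lambda_i<\mu_i$. All the witnesses are $1$-preserving.

By Lemma 1 of Liu et al. (2022), $\xi$ is nonincreasing in $\lambda$. Their proof applies to any choice of minimizers, so $\mu_i\le\lambda_{i+1}$. The pairs with odd index then form a system, and $k\le2N_\varepsilon$ with $h=1$.

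Every ambiguous target lies within $2\zeta$ of a maximal such family. The ambiguous set therefore has measure at most $8\zeta N_\varepsilon\le8\zeta\ell/\varepsilon$, and Theorem 1 applies. ∎

### A.6 Proof of Theorem 3

Rescale so that $\sigma=1$. Let $J=\lfloor K\min\{K,\sqrt L\}/480\rfloor$. We may assume $J\ge1$.

We place random points on $J+1$ parallel layers. In high dimension, the distance to the nearest point within a layer is almost deterministic, while its direction is uniform. We choose the prior so that the path visits the layers in order.

**Step 1: the layers.** Put

$$d=m-1,\qquad\rho=\sqrt{m-\varepsilon^2},\qquad\Delta=\frac{h\sqrt m}4,\qquad\gamma=\frac L{2\Delta},\qquad t_j=\rho+\frac{j\Delta}J\quad(0\le j\le J).$$

Then $\rho\ge\sqrt{3m}/2$ and $1/4\le\Delta\le\sqrt m/8$.

On each hyperplane $\mathbb R^d\times\{t_j\}$, place an independent homogeneous Poisson process with one expected point per $d$-dimensional ball of radius $\varepsilon$. Call their union $S$. Give the points of layer $j$ the penalty

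$$V_j=\frac{\rho-\Delta}{\gamma\lambda_{\rm low}}\,e^{-\gamma(t_j-\rho)}.$$

We first minimize $\|y-u\|^2+2\lambda V(u)$ over $u\in S$. Fix $y=(y',\eta)$ with $|\eta|\le1/4$, so that $t_j-\eta\in[\rho-\Delta,\rho+2\Delta]$. Set

$$\lambda_j=\lambda_{\rm low}\,\frac{t_j-\eta}{\rho-\Delta}\,e^{\gamma(t_j-\rho)}.$$

These values increase with $j$. They lie in $I$, because $(\rho+2\Delta)/(\rho-\Delta)<e^{1/2}\le e^{L/2}$ and $\gamma\Delta=L/2$.

**Step 2: each layer wins in turn.** Write the point of layer $j$ nearest to $y$ as $u_j=(y'+D_jU_j,\,t_j)$. The directions $U_j$ are uniform on the unit sphere, and all the variables $D_j,U_j$ are independent. Also $\Pr(D_j>r)=\exp(-(r/\varepsilon)^d)$. Hence, for $t\ge0$,

$$\Pr\big(D_j^2\le\varepsilon^2(1-2t/d)\big)\le e^{-t},\qquad\Pr\big(D_j^2>\varepsilon^2(1+8/d)\big)\le e^{-5}.$$

Let $E_j$ be the event that

$$|D_j^2-\varepsilon^2|\le8\varepsilon^2/d\qquad\text{and}\qquad D_i^2>\varepsilon^2(1-12|i-j|/d)\quad\text{for all }i\ne j.$$

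Its complement has probability at most $e^{-4}+e^{-5}+2\sum_{k\ge1}e^{-6k}<0.04$.

Put $z=t_i-t_j$. At $\lambda_j$, the cost of $u_i$ minus the cost of $u_j$ is

$$D_i^2-D_j^2+z^2+\frac{2(t_j-\eta)}\gamma\,(e^{-\gamma z}-1+\gamma z).\tag{5}$$

We have $2(t_j-\eta)\ge\sqrt m$, and $e^{-v}-1+v\ge\frac13\min\{v^2,|v|\}$ for all real $v$. By the choice of $J$, the last term of (5) is therefore at least

$$|i-j|\,\frac{hm}{12}\min\Big\{\frac L{2J^2},\frac1J\Big\}\ge|i-j|\,\frac{40hm}{K^2}\ge|i-j|\,\frac{20\varepsilon^2}d.$$

On $E_j$, expression (5) is thus positive for all $i\ne j$. So $u_j$ is almost surely the unique minimizer at $\lambda_j$.

On $E_j$ we also have

$$\big|\|y-u_j\|^2-m\big|\le\frac{8\varepsilon^2}d+4\rho\Delta+4\Delta^2\le4+\frac98hm<2hm,$$

since $hm\ge8$. Hence $u_j$ is $h$-preserving, with strict inequality.

**Step 3: counting.** With probability at least $0.46$, both $E_{j-1}$ and $E_j$ hold and $\langle U_{j-1},U_j\rangle\le0$. In that case

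$$\|u_j-u_{j-1}\|^2\ge2\varepsilon^2(1-8/d)>\varepsilon^2.$$

The odd values of $j$ give a system with at least $0.23J$ such moves in expectation.

For the image count, suppose $\varepsilon\ge1$, so that $J\le m^2$. The spherical cap bound gives $\Pr(\langle U_i,U_j\rangle>1/4)\le e^{-d/32}$. For $m\ge m_0$, all these inner products are therefore at most $1/4$ with probability at least $1/2$, independently of the events $E_j$.

In that case, any two points $u_i,u_j$ for which $E_i$ and $E_j$ hold satisfy $\|u_i-u_j\|^2\ge\frac34(D_i^2+D_j^2)>\varepsilon^2$. This gives at least $0.48J$ separated minimizers in expectation.

**Step 4: passing to a mixture.** Let $S_\nu=S\cap\{\|u\|\le\nu\}$, which is nonempty for large $\nu$. Let $p_G$ be proportional to

$$q_\tau(v)=\sum_{u\in S_\nu}e^{-V(u)}\Big(e^{-\|v-u\|^2/(2\tau^2)}+\tau^me^{-\|v\|^2/2}\Big).$$

This is a finite Gaussian mixture that puts half its mass on the component $\mathcal N(0,I_m)$. If $S_\nu$ is empty, take $p_G=\mathcal N(0,I_m)$.

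For $u\in S_\nu$ we have $q_\tau(u)\ge e^{-V(u)}$. As $\tau\to0$, we have $q_\tau\le e^{-V(u)}+o(1)$ uniformly on a small neighborhood of $u$, and $q_\tau\to0$ uniformly outside any neighborhood of $S_\nu$. Minimizers of (1) exist by coercivity. These estimates show that, if $\tau\to0$ and the parameters converge to some $\lambda\in I$, the minimizers accumulate only at minimizers of the discrete problem on $S_\nu$ at $\lambda$.

For large $\nu$, the set $S_\nu$ contains every $u_j$. The separation and entropy inequalities above are strict. So, for fixed $(S,y)$, every counted move or image persists once $\nu$ is large and then $\tau$ is small.

The counted moves are jumps. The penalty of a minimizer is monotone in $\lambda$, so on $E_{j-1}\cap E_j$ the only discrete minimizers for $\lambda\in[\lambda_{j-1},\lambda_j]$ are $u_{j-1}$ and $u_j$. For small $\tau$, all reconstructions on this interval lie in two balls more than $\varepsilon$ apart.

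Finally, let $x\sim p_G$. With probability $1/2$, $x$ comes from the component $\mathcal N(0,I_m)$. Then $y\sim\mathcal N(0,2I_m)$ independently of $S$, and $\Pr(|\eta|\le1/4)>1/8$.

By Fatou's lemma, some $\nu$ and $\tau$ give $\mathbb EN_\varepsilon\ge J/80$, where the expectation includes $S$. Some realization of $S$ then satisfies the same bound. The same argument applies to $P_\varepsilon$. ∎

### A.7 Proof of Remark 2

(i) Let $\lambda<\mu$, and let $r_\lambda,r_\mu$ be the residuals of the two reconstructions. The vector $r_\lambda/(\sigma^2\lambda)$ is a subgradient of $-\log p_G$ at $y-r_\lambda$. Monotonicity of subgradients gives $\langle r_\mu/\mu-r_\lambda/\lambda,\ r_\lambda-r_\mu\rangle\ge0$, which rearranges to

$$\|r_\lambda-r_\mu\|^2\le\frac{\mu-\lambda}{\mu+\lambda}\big(\|r_\mu\|^2-\|r_\lambda\|^2\big).$$

The fraction is at most $\min\{1,\frac12\log(\mu/\lambda)\}$. Over a system of moves, the increments of $\|r\|^2$ add up to at most $4\sigma^2mh$. Summing gives the bound on $N_\varepsilon$, and Cauchy–Schwarz gives the bound on $\ell$.

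(ii) Fix a unit vector $v$ and any $J\ge1$. For $0\le j\le J$, put

$$u_j=y+(-1)^j\sigma\sqrt{m(1+hj/J)}\;v,\qquad V(u_j)=\frac{mh}{2L\lambda_{\rm low}}\,e^{-Lj/J}.$$

Each $u_j$ is $h/2$-preserving, and consecutive points are at least $2\sigma\sqrt m$ apart. At $\lambda=\lambda_{\rm low}e^{Lj/J}$, the cost $\|y-u_i\|^2/(2\sigma^2)+\lambda V(u_i)$ is a strictly convex function of $i$ that is stationary at $i=j$. So $u_j$ is the unique discrete minimizer there.

Step 4 of Appendix A.6 turns these points into a Gaussian mixture with $N_\varepsilon\ge J/2$. Since $J$ is arbitrary, the count is unbounded. ∎
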